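# Action constrained preconditioning of slowly changing sums of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of a Newton system is often a sum of $m$ positive definite matrices of order $n$, each of which can only be applied to vectors. A quasi-Newton preconditioner can follow such a sum from one system to the next, but it pays $m$ products with summands for every direction that it corrects. We remove this factor $m$. For any sequence of $N$ sums fixed in advance, our randomized method maintains a constant-factor spectral approximation with $\tilde O(n+mN+\mathcal D)$ products with individual summands. Here $\mathcal D$ measures the change of each summand relative to itself, weighted by its share of the dimension. The condition number enters only through logarithms. All three terms are necessary in the worst case, and the bound fails if changes are measured relative to the sum. As an application, the central path of a sum of strongly self-concordant barriers can be followed with $\tilde O(m+\sqrt n)$ amortized calls to the summands per step, plus $\tilde O(n)$ calls once. The results assume exact arithmetic and count only these calls.

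## 1 Introduction

### 1.1 Motivation

Newton type methods generate sequences of related linear systems. Gower and Gondzio [9] proposed to carry a preconditioner along such a sequence, correcting it so that it agrees with the new matrix on a sampled subspace. They call this requirement an *action constraint*. Their hereditary and termination results concern a constant matrix.

Their logistic regression tests, and the domain decomposition methods to which they trace their update, share a further structure: the matrix is a sum. One product with the sum costs one product with each of its $m$ summands. If a thousand summands each change in one direction, repairing the preconditioner can then take a million products, although each summand has only one new vector to report.

Two remedies suggest themselves.

1. Keep an estimate of every summand. Learning these estimates takes $mn$ products.
2. Build a new preconditioner for each system by sampling the summands. However well this is done, it takes order $n$ products per system in the worst case.

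We show that neither cost is necessary. Up to logarithms, it is enough to pay $n$ once, to pay $m$ per system, and to pay one product for each direction that changes.

### 1.2 Background

Consider the systems

$$Q_kx_k=b_k,\qquad Q_k=\sum_{i=1}^m Q_{k,i},\qquad k=1,\dots,N,$$

with symmetric summands satisfying $\mu I\preceq Q_{k,i}\preceq\kappa\mu I$ for some $\mu>0$. At step $k$ a method may request $Q_{k,i}s$ for any $i$ and $s\in\mathbb R^n$. We call this a *product*. Earlier matrices are no longer available, and neither are factors of the summands.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The *share* of summand $i$ is

$$\tau_{k,i}=\operatorname{Tr}(Q_k^{-1}Q_{k,i}),\qquad\text{so that}\quad \sum_i\tau_{k,i}=n .$$

For $k\ge2$, diagonalize consecutive values of a summand simultaneously:

$$Q_{k-1,i}=RR^T,\qquad Q_{k,i}=R\,e^{L_{k,i}}R^T,\qquad L_{k,i}\text{ diagonal}. \tag{1}$$

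For diagonal $L$ and real $\tau\ge0$, let

$$\|L\|_{(\tau)}=\max\Big\{\sum_jw_j|L_{jj}|\;:\;0\le w_j\le1,\ \sum_jw_j\le\tau\Big\}.$$

This is the sum of the $\tau$ largest entries in absolute value, interpolated linearly. It is concave and nondecreasing in $\tau$. We define the *drift* by

$$d_k=\sum_{i=1}^m\|L_{k,i}\|_{(\tau_{k-1,i}+\tau_{k,i})},\qquad \mathcal D=\sum_{k=2}^Nd_k .$$

Thus a change of rank $r$ to one summand contributes at most $r\log\kappa$. Replacing a summand altogether contributes at most $(\tau_{k-1,i}+\tau_{k,i})\log\kappa$. We also have

$$d_k\le\sqrt{2n}\,\Big(\sum_i\|L_{k,i}\|_F^2\Big)^{1/2},\qquad d_k\le\sum_i(\tau_{k-1,i}+\tau_{k,i})\|L_{k,i}\|. \tag{2}$$

**Theorem 1.1 (Tracking a sum).** *Let $0<\delta<1$. There is a randomized method, given $m,n,N,\mu,\kappa,\delta$, with the following property. For every sequence as above that is independent of the method's random choices, with probability at least $1-\delta$ it returns at each step an explicit matrix $G_k$ with*

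$$\tfrac12Q_k\preceq G_k\preceq\tfrac32Q_k , \tag{3}$$

*and it uses $\tilde O(n+mN+\mathcal D)$ products in total. Here $\tilde O$ hides a fixed power of $\log(2mnN\kappa/\delta)$.*

With the preconditioner $G_k$, conjugate gradients reduces the energy norm error by a factor $\varepsilon$ in $O(m\log(2/\varepsilon))$ further products. The right-hand sides may be arbitrary and may depend on earlier outputs.

As an example, let $m$, $N$ and every $d_k$ be of order $\sqrt n$. Updating through products with the whole sum can cost $n^{3/2}$, and so can both remedies of Section 1.1. Theorem 1.1 gives $\tilde O(n)$.

### 1.3 Format of the paper

Section 2 develops two updating procedures. The second controls the combined error of many estimates and is the main new tool. Section 3 replaces the sum by randomly truncated pieces that are cheap to learn. Section 4 carries the estimates of these pieces between systems and proves Theorem 1.1. Section 5 treats an interior point method, where the sequence is not fixed in advance. Section 6 gives the lower bounds.

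### 1.4 Prior work and connections

Quasi-Newton preconditioners for sequences of systems were studied by Morales and Nocedal [18] and in [9]. The closest complexity result is due to Vladu [22], who extended the adaptive preconditioner of Dunagan and Harvey [7] to slowly changing Hessians. These methods treat the matrix as a single operator, so each correction costs at least $m$ of our products. Section 2.1 uses the potential and the rank-one updates of [7, 22]. Stochastic block BFGS [10] applies action constrained updates to subsampled Hessians, with guarantees that depend on the condition number.

Partitioned methods [11] and incremental quasi-Newton methods [16, 17] keep a full estimate of each summand. Sparsification [3] reduces a sum to $O(n)$ summands, but reading each of them still takes $n$ products.

More is known when the rows of a factor are available. Lee and Sidford [15] maintain a preconditioner for $A^TD_kA$, with $D_k$ diagonal, by sampling rows of $A$. Ghadiri et al. [8] obtain communication bounds for distributed regression and linear programming in which the number of machines also enters additively. Products with the summands do not provide such rows.

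We borrow three further ideas. The chain of shifts in Section 4.3 is used in [12]. The perturbation that hides the random choices in Section 5 comes from [15]. Discarding terms by their scores against a function of a covariance matrix comes from robust statistics [5, 6]. In Section 2.2 we defer such terms instead, and charge every other round to least change updates.

## 2 The updating procedures

Throughout, $\ell=\lceil C_0\log(2mnN\kappa/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. An event is *negligible* if its conditional probability is at most $Cne^{-\ell/C}$ for an absolute constant $C$. Until one of them occurs, the method will meet only polynomially many such events in $m,n,N,\ell$. Their union therefore has probability at most $\delta$.

We use three standard facts.

- **Trace estimation [20].** If $B\succeq0$ and $\Omega\in\mathbb R^{n\times\ell}$ is standard Gaussian, then $\operatorname{Tr}(\Omega^TB\Omega)/\ell$ is within a factor 2 of $\operatorname{Tr}B$, except with probability $2e^{-\ell/32}$.
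- **Lanczos [13].** For $B\succ0$ and a Gaussian start, the largest Ritz value after $\ell$ steps is at least $(1-\varepsilon)\|B\|$, except with probability $1.648\sqrt n\,e^{-\sqrt\varepsilon(2\ell-1)}$.
- **Matrix Bernstein [21].** Let $W_j$ be independent, symmetric and centered, with $\|W_j\|\le a$ and $\|\sum_j\mathbb EW_j^2\|\le v$. Then $\mathbb P(\|\sum_jW_j\|\ge s)\le2n\exp(-s^2/(2v+2as/3))$.

### 2.1 Updating one estimate

For an estimate $X\succ0$ of a target $B\succ0$, let

$$\mathcal E(X,B)=\log\det\frac{X+B}2-\frac12\log\det X-\frac12\log\det B .$$

This is the logarithm of the excentricity of [7]. It equals $\sum_j\log\cosh(\frac12\log\lambda_j)\ge0$, where the $\lambda_j$ are the eigenvalues of $X^{-1}B$. We need two properties.

First, *deleting the same rows and columns from $X$ and $B$ does not increase $\mathcal E$.* After one deletion the new eigenvalues satisfy $\lambda_j\le\lambda_j'\le\lambda_{j+1}$. Compare each $\lambda_j'\le1$ with $\lambda_j$, and each $\lambda_j'>1$ with $\lambda_{j+1}$.

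Second, along a smooth path $B(t)$,

$$\frac{d}{dt}\mathcal E(X,B)=\operatorname{Tr}\big(\Theta\,B^{-1/2}\dot BB^{-1/2}\big),\qquad \|\Theta\|\le\tfrac12, \tag{4}$$

where $\Theta=B^{1/2}(X+B)^{-1}B^{1/2}-\frac12I$.

**Lemma 2.1 (One estimate).** *Barring negligible events, $X$ can be updated so that $\frac1{13}X\preceq B\preceq9X$. The updates decrease $\mathcal E(X,B)$ by some $\gamma\ge0$ and use $O(\ell(1+\gamma))$ multiplications by $B$.*

**Proof.** Run $\ell$ Lanczos steps on $C=X^{-1/2}BX^{-1/2}$. By the Lanczos bound for $C$ and for $2\|C\|I-C$, the extreme Ritz values are within $\|C\|/200$ of the extreme eigenvalues. If both lie in $(1/8,8)$, the required inequalities hold and we stop.

Otherwise a Ritz vector gives a direction $s$ to which one of the following updates applies:

$$X\leftarrow X+\frac{Bss^TB}{s^TBs}\quad\text{if }s^TBs\ge8\,s^TXs,\qquad X^{-1}\leftarrow X^{-1}+\frac{ss^T}{s^TBs}\quad\text{if }s^TXs\ge8\,s^TBs .$$

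We make the update and repeat.

Choose coordinates with $B=I$ and $\|s\|=1$. The first update multiplies $\det X$ by $1+s^TX^{-1}s\ge9$, and it multiplies $\det(X+I)$ by at most 2. So $\mathcal E$ falls by at least $\log(3/2)$. The second case follows in the same way from $\mathcal E(X,I)=\mathcal E(X^{-1},I)$. ∎

### 2.2 Updating many estimates by deferral

Now take $M$ square targets, not necessarily symmetric, each with an estimate. Let $D_\alpha$ be target $\alpha$ minus its estimate, and suppose that we can multiply by $D_\alpha$ and $D_\alpha^T$.

Given a sampling matrix $\mathcal S$, make the least change to the estimate, in the Frobenius norm, that gives it the action of its target on $\mathcal S$. This is the block form of Broyden's update [2]. Its effect on the error is

$$D_\alpha\leftarrow D_\alpha(I-\Pi_{\mathcal S}), \tag{5}$$

where $\Pi_{\mathcal S}$ is the orthogonal projection onto the range of $\mathcal S$. In particular, $D_\alpha D_\alpha^T$ can only decrease.

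Our goal is $\sum_\alpha D_\alpha D_\alpha^T\preceq I$. Small errors can add up along a common direction, so the estimates must be examined together. But a joint examination costs $M$ multiplications and may improve only one estimate. Algorithm 1 therefore updates a group only when many members contribute to the error. Otherwise it defers the largest contributors to a smaller group.

Put $h=\ell(2\ell+1)$, $\eta=1/(11\ell)$ and $\omega=11\ell^3$.

> **Algorithm 1: Deferral.** Initially all indices are pending. While some index is pending, make the pending indices the active group, let $a$ be their number, and repeat the following round until $h$ deferrals have been made.
>
> 1. With $\Sigma=\sum_{\alpha\text{ active}}D_\alpha D_\alpha^T$ and a fresh Gaussian $\Omega\in\mathbb R^{n\times\ell}$, compute $E=\Sigma^\ell\Omega$.
> 2. Compute $\mathcal S_\alpha=D_\alpha^TE$ for each active $\alpha$. Let $\mathcal B$ hold the $\lfloor a/(2h)\rfloor$ active indices with the largest $\|\mathcal S_\alpha\|_F$.
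> 3. If $\sum_{\alpha\text{ active},\,\alpha\notin\mathcal B}\|\mathcal S_\alpha\|_F^2\le\eta\|E\|_F^2$, move $\mathcal B$ from active to pending. This counts as a *deferral*, even if $\mathcal B$ is empty.
> 4. Otherwise apply (5) to every active $\alpha$, with $\mathcal S=\mathcal S_\alpha$.
>
> Indices that are still active after $h$ deferrals are finished.

**Proposition 2.2 (Many estimates).** *Suppose that $M\le e^{\ell/2}$ and $\|\sum_\alpha D_\alpha D_\alpha^T\|\le e^\ell$. Let $T_\alpha\succ0$ be any matrices with $\sum_\alpha T_\alpha\preceq\ell^2I$, and set*

$$\Psi=\sum_\alpha\log\det\big(I+\omega D_\alpha^TT_\alpha^{-1}D_\alpha\big).$$

*Algorithm 1 decreases $\Psi$ by some $\gamma\ge0$ and uses $O(\ell^4(M+\gamma))$ multiplications. The ranks of its corrections add up to at most $9\ell^3\gamma$. Barring negligible events, it ends with $\sum_\alpha D_\alpha D_\alpha^T\preceq I$.*

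The algorithm does not need to know the matrices $T_\alpha$.

**Proof.** Each term of $\Psi$ is monotone in $D_\alpha D_\alpha^T$, so no update increases it.

*Cost.* Consider a round that ends in an update. Call $\alpha$ *productive* if $\omega\|\mathcal S_\alpha\|_F^2>\operatorname{Tr}(E^TT_\alpha E)$. The other indices together satisfy

$$\sum\|\mathcal S_\alpha\|_F^2\le\omega^{-1}\ell^2\|E\|_F^2=\eta\|E\|_F^2 .$$

If at most $|\mathcal B|$ indices were productive, the test in line 3 would have succeeded. Hence more than $a/(2h)$ are productive.

For a productive $\alpha$, some column $e$ of $E$ has $\omega\|D_\alpha^Te\|^2>e^TT_\alpha e$. Put $C=\sqrt\omega\,T_\alpha^{-1/2}D_\alpha$, and let $u$ be the unit vector along $T_\alpha^{1/2}e$. Then $\|C^Tu\|>1$, and $s=C^Tu/\|C^Tu\|$ lies in the range of $\mathcal S_\alpha$. By the concavity of $x/(1+x)$,

$$\frac{\det(I+C(I-ss^T)C^T)}{\det(I+CC^T)}=s^T(I+C^TC)^{-1}s=\frac{u^TCC^T(I+CC^T)^{-1}u}{u^TCC^Tu}\le\frac1{1+\|C^Tu\|^2}\le\frac12 .$$

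So the round decreases $\Psi$ by at least $a\log2/(2h)\ge a/(9\ell^2)$. It uses $O(a\ell^2)$ multiplications, and its corrections have total rank at most $a\ell$.

Each group also has $h$ deferral rounds, which cost $O(a\ell^4)$ together. The next group has at most $a/2$ members. This proves the cost and rank bounds, and shows that there are at most $\ell$ groups.

*Accuracy.* Put $r=2\ell+1$, and let a deferral replace $\Sigma$ by $\Sigma'\preceq\Sigma$. Trace estimation, applied to $E$ and to each $\mathcal S_\alpha$, gives

$$\operatorname{Tr}(\Sigma^{r-1}\Sigma')\le4\eta\operatorname{Tr}\Sigma^{r-1}.$$

Every unit eigenvector $v$ of $\Sigma'$ satisfies $v^T\Sigma^{r-1}v\ge(v^T\Sigma v)^{r-1}\ge(v^T\Sigma'v)^{r-1}$. The left side is therefore at least $\operatorname{Tr}(\Sigma')^r$.

Let $y=n^{-1}\operatorname{Tr}(\Sigma/4\eta)^r$. By the power mean inequality, a deferral replaces $y$ by at most $y^{1-1/r}$. Updates do not increase $y$. At the start of a group $\log y\le2r\ell$, so after $h=r\ell$ deferrals $\log y\le2r\ell e^{-\ell}\le1$. The finished part of the group thus has

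$$\|\Sigma\|\le4\eta(en)^{1/r}\le4e\eta\le1/\ell .$$

Summing over the groups completes the proof. ∎

## 3 Replacing the sum by random pieces

Until Section 4.3 we solve an easier problem. Fix a known shift $\lambda\ge0$ and put $\bar Q_k=Q_k+\lambda I$. Suppose that step $k$ comes with a rough estimate $\tilde G_k$, independent of all random choices made below, such that

$$\bar Q_k\preceq\tilde G_k\preceq6\bar Q_k . \tag{6}$$

The task is to improve it to the accuracy in (3). We call a procedure that does so a *layer*.

### 3.1 A slowly changing frame

The rough estimates may fluctuate in every direction. We first extract from them a basis, or *frame*, $F_k\in\mathbb R^{n\times n}$ that changes in few directions.

Choose $F_1$ with $F_1^T\tilde G_1F_1=I$, and regard all its columns as new. For $k\ge2$, choose an orthogonal $O_k$ that makes the columns of $F_{k-1}O_k$ orthogonal in the $\tilde G_k$ inner product. Replace each column $f$ with $g=f^T\tilde G_kf\notin[1/16,576]$ by the new column $f/\sqrt g$. The result is $F_k$.

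Let $r_k$ be the number of new columns, and put $c=576$. By (6),

$$c^{-1}I\preceq F_k^T\bar Q_kF_k\preceq cI . \tag{7}$$

**Lemma 3.1 (Few new columns).** $\sum_kr_k\le2n+\mathcal D$.

**Proof.** We follow the potential $\mathcal E(I,F^T\bar QF)$, which starts below $n/2$. Up to terms independent of $F$, it equals $\log\det(\bar Q^{-1}+FF^T)-\log|\det F|$.

Replace the columns one at a time. Let $H$ be the sum of the outer products of the columns other than $f$, and let $\sigma=f^T(\bar Q_k^{-1}+H)^{-1}f$. Since $H\tilde G_kf=0$, we have $f^T(\tilde G_k^{-1}+H)^{-1}f=g$. Hence $g/6\le\sigma\le g$ by (6). Replacing $f$ changes the potential by

$$\log\frac{(1+\sigma/g)\sqrt g}{1+\sigma}\le\log\frac{2\sqrt g}{1+g/6}\le-\log2 .$$

It remains to show that changing $\bar Q_{k-1}$ to $\bar Q_k$ raises the potential by at most $d_k/2$. In (1), let $v_{ij}$ be the columns of $R$ and $l_{ij}$ the diagonal entries of $L_{k,i}$. Write $l^\pm=\max(\pm l,0)$ and define

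$$B(t)=\lambda I+\sum_{i,j}e^{t\,l_{ij}^+}v_{ij}v_{ij}^T .$$

This path increases from $\bar Q_{k-1}$ to $B(1)\succeq\bar Q_k$. By the Cauchy–Binet formula, $\det B(t)$ is a nonnegative combination of exponentials, so its logarithm is convex. Bounding its growth by the derivative at $t=1$ gives

$$\log\det B(1)-\log\det\bar Q_{k-1}\le\sum_{i,j}l_{ij}^+w_{ij},\qquad w_{ij}=e^{l_{ij}}v_{ij}^TQ_k^{-1}v_{ij}.$$

Here $0\le w_{ij}\le1$ and $\sum_jw_{ij}=\tau_{k,i}$.

Exchanging $k-1$ and $k$ leads to the same matrix $B(1)$. It bounds $\log\det B(1)-\log\det\bar Q_k$ in terms of $l_{ij}^-$ and weights that sum to $\tau_{k-1,i}$. The two bounds total at most $d_k$. By (4), the potential changes along a monotone path by at most half the change in $\log\det$. ∎

### 3.2 Truncating the summands

Our estimator rests on the identity $b=\int_0^\infty b^2(b+\theta)^{-2}d\theta$ for $b\ge0$. We evaluate it by Monte Carlo, independently for each summand.

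Put $\theta_-=1/(100cm)$ and $\theta_+=10c$. For each summand draw $\ell$ independent thresholds, uniform on $[\theta_-,\theta_+]$, and keep them for the whole sequence. A *piece* $\alpha$ is a summand $i$ together with one of its thresholds $\theta_\alpha$. There are $M=m\ell$ pieces, and

$$\mathbb E\,\theta_\alpha^{-1}=\frac{\log(\theta_+/\theta_-)}{\theta_+-\theta_-}\le\frac{\ell}{9c}. \tag{8}$$

At step $k$ define

$$Q_{k,\alpha}=Q_{k,i}/\theta_\alpha,\qquad A_\alpha=F_k^TQ_{k,\alpha}F_k,\qquad T_\alpha=A_\alpha(I+A_\alpha)^{-1}.$$

The matrix $T_\alpha$ is a smoothed projection onto the directions in which the summand exceeds its thresh&#8203;old. Its trace is bounded using (7):

$$\operatorname{Tr}T_\alpha\le\operatorname{Tr}A_\alpha\le c\,\tau_{k,i}/\theta_\alpha . \tag{9}$$

**Lemma 3.2 (Random pieces).** *Let $w=(\theta_+-\theta_-)/\ell$ and $B=F_k^T\bar Q_kF_k$. Barring a negligible event,*

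$$\sum_\alpha T_\alpha\preceq\ell^2I,\qquad 0.8B\preceq\lambda F_k^TF_k+w\sum_\alpha T_\alpha^2\preceq1.1B .$$

**Proof.** The frames are independent of the thresholds, so we condition on them. By (7) and (8), $\mathbb E\sum_\alpha T_\alpha\preceq(\ell^2/9)I$. Since $T_\alpha^2\preceq T_\alpha\preceq I$, Bernstein's inequality with $a=1$, $v=\ell^2/9$ and $s=\ell^2/2$ gives the first claim.

For $0\le b\le c$ we have

$$\tfrac{10}{11}b-\theta_-\le\int_{\theta_-}^{\theta_+}\frac{b^2}{(b+\theta)^2}\,d\theta\le b .$$

Apply this to the eigenvalues of each $F_k^TQ_{k,i}F_k$, and note that $m\theta_-I\preceq B/100$. The mean of the middle matrix in the second claim then lies between $0.89B$ and $B$. Bernstein's inequality, with $a=w\le10c/\ell$ and $v=wc$, shows that a deviation larger than $1/(20c)$ is negligible. The claim now follows from (7). ∎

## 4 Implementing the method

Each piece carries two estimates. The matrix $X_\alpha\succ0$ estimates $I+A_\alpha$. The matrix $Y_\alpha\in\mathbb R^{n\times n}$ is kept so that $F_k^TY_\alpha$ estimates $T_\alpha$.

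The first estimate gives access to the target of the second. Suppose that $\frac1{13}X_\alpha\preceq I+A_\alpha\preceq9X_\alpha$. Richardson's iteration defines

$$K=I-\tfrac19(I+A_\alpha)X_\alpha^{-1},\qquad P_\alpha=\tfrac19X_\alpha^{-1}\sum_{j=0}^{400\ell-1}K^j,\qquad \tilde T_\alpha=A_\alpha P_\alpha .$$

As $P_\alpha$ is symmetric, both $\tilde T_\alpha$ and its transpose can be applied with $O(\ell)$ products.

We have $\tilde T_\alpha=T_\alpha(I-K^{400\ell})$. The matrix $K$ is similar, through $(I+A_\alpha)^{1/2}$, to a symmetric matrix with spectrum in $[0,116/117]$. Since $\|A_\alpha\|\le100c^2m$, it follows that

$$\|\tilde T_\alpha-T_\alpha\|\le\|T_\alpha^{-1/2}(\tilde T_\alpha-T_\alpha)\|\le e^{-2\ell}. \tag{10}$$

> **Algorithm 2: Step $k$ of a layer.**
>
> 1. Form $F_k$. If $k=1$, set every $X_\alpha=I$ and $Y_\alpha=0$. Otherwise set $X_\alpha\leftarrow O_k^TX_\alpha O_k$ and $Y_\alpha\leftarrow Y_\alpha O_k$. Then, at the position of each new frame column, reset the row and column of $X_\alpha$ to those of $I$, and the column of $Y_\alpha$ to zero.
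> 2. Update each $X_\alpha$ by Lemma 2.1, with target $I+A_\alpha$.
> 3. Update the $Y_\alpha$ by Algorithm 1, with targets $\tilde T_\alpha$ and estimates $F_k^TY_\alpha$.
> 4. Output $G_k=\lambda I+w\sum_\alpha Y_\alpha Y_\alpha^T$.
> 5. Compute a trace estimate $\hat a_\alpha$ of each $A_\alpha$. If $\operatorname{rank}Y_\alpha>\ell^7\hat a_\alpha$, reset $Y_\alpha=0$.

Barring negligible events, line 5 and (9) ensure that each step ends with

$$\operatorname{rank}Y_\alpha\le2\ell^7c\,\tau_{k,i}/\theta_\alpha . \tag{11}$$

### 4.1 Carrying the estimates to the next system

We measure the two estimates of a piece by

$$\mathcal E_\alpha=\mathcal E(X_\alpha,I+A_\alpha),\qquad \Psi_\alpha=\log\det\big(I+\omega(T_\alpha-F_k^TY_\alpha)^TT_\alpha^{-1}(T_\alpha-F_k^TY_\alpha)\big).$$

Lines 2 and 3 are paid for by decreases in these potentials. We must therefore bound their growth between systems. Put $\tau_\alpha=c(\tau_{k-1,i}+\tau_{k,i})/\theta_\alpha$, and define the *charge*

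$$\chi_{k,\alpha}=\|L_{k,i}\|_{(\tau_\alpha)}+\sum_{f\text{ replaced}}f^TQ_{k-1,\alpha}f+\sum_{f\text{ new}}f^TQ_{k,\alpha}f .$$

For $k=1$ only the last sum is present, and the previous potentials are taken to be zero.

**Lemma 4.1 (Bounded deterioration).** *Suppose that $k=1$, or that (11) holds at step $k-1$. Between the end of step $k-1$ and the end of line 1 of step $k$, the potential $\mathcal E_\alpha$ grows by at most $\chi_{k,\alpha}$, and $\Psi_\alpha$ grows by at most $5\ell^7\chi_{k,\alpha}$.*

**Proof.** The rotation $O_k$ changes neither potential. Let $F$ consist of the retained frame columns. We delete the replaced columns, move the summand, and then insert the new columns. For $k=1$ there is only the insertion.

With $L=L_{k,i}$ and $R$ as in (1), put $R_t=\theta_\alpha^{-1/2}Re^{tL/2}$ and $Q(t)=R_tR_t^T$. This path joins $Q_{k-1,\alpha}$ to $Q_{k,\alpha}$, and $\dot Q=R_tLR_t^T$. Since $Q(t)\preceq Q(0)+Q(1)$, inequality (9) shows that $A(t)=F^TQ(t)F$ has trace at most $\tau_\alpha$.

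We will use the following consequence of the definition of $\|L\|_{(\tau)}$:

$$\|W\|\le a,\quad\|W\|_*\le a\tau\quad\Longrightarrow\quad|\operatorname{Tr}(LW)|\le a\|L\|_{(\tau)} . \tag{12}$$

*The first potential.* Deleting rows and columns does not increase it. Along the path, (4) gives the derivative $\operatorname{Tr}(LV^T\Theta V)$, where $V=(I+A(t))^{-1/2}F^TR_t$. Here $\|V\|\le1$ and $\|V\|_F^2\le\tau_\alpha$. By (12), the growth is at most $\frac12\|L\|_{(\tau_\alpha)}$.

Inserting the new rows and columns leaves $\det X_\alpha$ unchanged and cannot decrease $\det(I+A_\alpha)$. By the inequalities of Fischer and Hadamard, the remaining term of $\mathcal E$ grows by at most $\sum_{f\text{ new}}\log(1+\frac12f^TQ_{k,\alpha}f)$.

*The second potential.* For $Z\succ0$ and matrices $F,Y$ of equal size, define

$$\psi(Z,F,Y)=\log\det(I+C^TC),\qquad C=U-\sqrt\omega\,Z^{1/2}Y,\qquad U=\sqrt\omega\,Z^{-1/2}F .$$

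With $Z_k=Q_{k,\alpha}^{-1}+F_kF_k^T$ we have $T_\alpha=F_k^TZ_k^{-1}F_k$, and hence $\Psi_\alpha=\psi(Z_k,F_k,Y_\alpha)$.

Keeping $Z=Z_{k-1}$, delete the replaced columns from the last two arguments. This passes to a principal submatrix of $I+C^TC$, so it does not increase $\psi$.

Next, keep the retained $F$ and $Y$ fixed and move $Z$ to $Z_k$. We do so through matrices $Z\succeq FF^T$, so that $\|U\|\le\sqrt\omega$. Differentiating

$$C^TC=\omega\,(F^TZ^{-1}F-F^TY-Y^TF+Y^TZY)$$

gives

$$\dot\psi=\operatorname{Tr}\big(Z^{-1/2}\dot ZZ^{-1/2}W\big),\qquad W=(C-2U)(I+C^TC)^{-1}C^T .$$

Clearly $\|W\|\le1+\sqrt\omega$. Let $\varrho=\sum_j\sigma_j^2/(1+\sigma_j^2)$, summed over the singular values of $C$. Weyl's inequalities give $\varrho\le\operatorname{rank}Y+\|U\|_F^2$. Therefore

$$\|W\|_*\le\varrho+2\|U\|_F\sqrt\varrho\le2\operatorname{rank}Y+3\|U\|_F^2 . \tag{13}$$

The path of $Z$ has three parts.

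1. Remove the outer products of the replaced columns linearly. Here $\dot Z\preceq0$ and $Z^{-1}\preceq Q_{k-1,\alpha}$. So $\psi$ grows by at most $(1+\sqrt\omega)\sum_{f\text{ replaced}}f^TQ_{k-1,\alpha}f$.
2. Follow $Z=Q(t)^{-1}+FF^T$. Then $Z^{-1/2}\dot ZZ^{-1/2}=-V^TLV$, where $V=R_t^{-1}Z^{-1/2}$ has norm at most 1. Also $\|U\|_F^2\le\omega\tau_\alpha$, so (11) and (13) give $\|W\|_*\le5\ell^7\tau_\alpha$. By (12), applied to $VWV^T$, the growth is at most $5\ell^7\|L\|_{(\tau_\alpha)}$.
3. Add the outer products of the new columns linearly. As in the first part, the growth is at most $(1+\sqrt\omega)\sum_{f\text{ new}}f^TQ_{k,\alpha}f$.

Finally, append each new column $f$ to $F$, with a zero column in $Y$. By Fischer's inequality this adds at most $\log(1+\omega f^TZ_k^{-1}f)\le\omega f^TQ_{k,\alpha}f$. Adding these contributions proves the lemma. ∎

### 4.2 The cost of one layer

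A new frame column affects all the pieces. Its total charge is nevertheless small, because it is the sum of quadratic forms that together make up the normalized length of that column. This is why the factor $m$ disappears in the next proposition.

**Proposition 4.2 (One layer).** *Assume (6). Barring negligible events, Algorithm 2 returns $\frac12\bar Q_k\preceq G_k\preceq\frac32\bar Q_k$ for every $k$. Outside a further event of probability at most $1/(4\ell)$, it uses $O(\ell^{15}(n+mN+\mathcal D))$ products.*

**Proof.** *Accuracy.* We check the hypotheses of Proposition 2.2 by induction on $k$. Lemma 3.2 gives $\sum_\alpha T_\alpha\preceq\ell^2I$. The previous step leaves $\|F_{k-1}^TY_\alpha\|\le3$. From (7) and $\bar Q_{k-1}\preceq\kappa\bar Q_k$ we get $\|F_{k-1}^{-1}F_k\|\le c\sqrt\kappa$. Each initial error in line 3 thus has norm at most $4c\sqrt\kappa$, and $16Mc^2\kappa\le e^\ell$.

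By Proposition 2.2 and (10), after line 3 the block row formed by the matrices $T_\alpha-F_k^TY_\alpha$ has norm at most 2. For a unit vector $x$, the triangle inequality gives

$$\Big|\big(x^TF_k^TG_kF_kx\big)^{1/2}-\Big(\lambda\|F_kx\|^2+w\sum_\alpha\|T_\alpha x\|^2\Big)^{1/2}\Big|\le2\sqrt w\le\frac{0.1}{\sqrt c}.$$

Now use (7) and Lemma 3.2, together with $(\sqrt{0.8}-0.1)^2>\frac12$ and $(\sqrt{1.1}+0.1)^2<\frac32$.

*Cost.* Put $\chi=\sum_{k,\alpha}\chi_{k,\alpha}$. By Lemmas 2.1 and 4.1, lines 2 and 5 use $O(\ell(MN+\chi))$ products.

Let $\Gamma$ be the sum of the decreases $\gamma$ over all calls to Algorithm 1. These are measured with the targets $\tilde T_\alpha$. The function $\log(1+\sigma^2)$ is 1-Lipschitz, so by (10) the potential of Proposition 2.2 differs from $\sum_\alpha\Psi_\alpha$ by at most $Mn\sqrt\omega\,e^{-2\ell}\le1$.

After a reset in line 5,

$$\Psi_\alpha=\log\det(I+\omega T_\alpha)\le2\omega\hat a_\alpha\le22\ell^{-4}r,$$

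where $r$ is the rank that was discarded. Only corrections create rank, so the discarded ranks total at most $9\ell^3\Gamma$. Resets therefore add at most $198\Gamma/\ell\le\Gamma/2$ to the potentials. As the potentials are nonnegative,

$$\Gamma\le5\ell^7\chi+2N+\Gamma/2 .$$

Each multiplication in Algorithm 1 takes $O(\ell)$ products. The whole layer thus uses $O(\ell^6mN+\ell^{12}\chi)$ products.

It remains to average over the thresholds. By (8) and concavity,

$$\mathbb E\|L_{k,i}\|_{(\tau_\alpha)}\le\ell\,\|L_{k,i}\|_{(\tau_{k-1,i}+\tau_{k,i})}.$$

By (7) and (8), each replaced or new column has expected charge at most $\ell^2/9$, summed over all pieces. Lemma 3.1 now gives

$$\mathbb E\chi\le\ell^2\Big(\mathcal D+\sum_kr_k\Big)\le2\ell^2(n+\mathcal D).$$

Markov's inequality completes the proof. ∎

### 4.3 Proof of Theorem 1.1

Run one layer for each of the shifts $\lambda=2^jm\mu$, with $j=\lceil\log_2\kappa\rceil,\dots,1,0$, and a last layer with $\lambda=0$. Give the layers independent randomness, and execute them in this order at every step.

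For the first layer, $\tilde G_k=2\lambda I$ satisfies (6). Consecutive shifts $\lambda>\lambda'$ satisfy

$$Q_k+\lambda'I\preceq Q_k+\lambda I\preceq2(Q_k+\lambda'I).$$

Twice the output of one layer therefore satisfies (6) for the next. It is also independent of the next layer's randomness, because no information flows back along the chain.

Barring negligible events, the last layer returns (3). There are at most $\ell$ layers. So with probability at least $1/2$, the chain completes the sequence within some budget $b_*=O(\ell^{16}(n+mN+\mathcal D))$.

To raise this probability, run $\ell$ independent chains, each with a budget $b$, starting from $b=1$. Discard a chain as soon as it exhausts its budget, and report the output of any survivor. If none survives, double $b$ and start $\ell$ fresh chains on the current system.

The remaining sequence has drift at most $\mathcal D$ and is independent of the fresh chains. Once $b\ge b_*$, they are all discarded with probability at most $2^{-\ell}$. The total cost is thus $O(\ell b_*)$, barring negligible events. ∎

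## 5 An interior point method

Let $\phi=\sum_{i=1}^m\phi_i$ be a $\nu$-self-concordant barrier for a bounded open convex set, with every $\phi_i$ convex and self-concordant [19]. To minimize $a^Tx$ over the set, one follows the central path

$$x(t)=\arg\min_x\ t\,a^Tx+\phi(x),\qquad t_{\rm start}\le t\le t_{\rm end}.$$

A *call* returns $\nabla\phi_i(x)$ or $\nabla^2\phi_i(x)s$ for one index $i$.

Self-concordance bounds the spectral norm of $(\nabla^2\phi_i)^{-1/2}D^3\phi_i[s](\nabla^2\phi_i)^{-1/2}$ by $2(s^T\nabla^2\phi_i\,s)^{1/2}$, with inverses taken on the range. *Strong* self-concordance [14] is the same bound in the Frobenius norm. It holds for the logarithmic barrier of any block of linear inequalities.

**Corollary 5.1 (Following the central path).** *Suppose that $x(t_{\rm start})$ is given, together with bounds $\mu I\preceq\nabla^2\phi\preceq\kappa\mu I$ along the path. Let $N=1+\lceil100\sqrt\nu\log(t_{\rm end}/t_{\rm start})\rceil$. If every $\phi_i$ is strongly self-concordant, put $\rho=\sqrt n$. Otherwise let $\rho\ge1$ bound the Euclidean norm of the vector of shares of the $\nabla^2\phi_i$ along the path.*

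*Then, with probability at least $1-\delta$, a feasible point with objective gap at most $2\nu/t_{\rm end}$ can be found with $\tilde O(n+(m+\rho)N)$ calls.*

**Proof.** We use these standard facts [19]:

- In the local norm, $\|t\,x'(t)\|\le\sqrt\nu$.
- Along a curve of local length $l$, the Hessians change by factors of at most $e^{2l}$.
- Points within local distance 1 of $x(t)$ have gap at most $2\nu/t$.

Take a geometric sequence $t_1=t_{\rm start},\dots,t_N=t_{\rm end}$. Consecutive central points are then joined by an arc of length at most $0.01$.

*An ideal run.* Let $z_k=x(t_k)+\xi_k$, where the $\xi_k$ are independent and uniform in the Euclidean ball of radius $\sigma=1/(100\sqrt{\kappa\mu})$. Apply Theorem 1.1, with failure probability $\delta/2$, to

$$Q_{k,i}=\nabla^2\phi_i(z_k)+\frac\mu{mn}I .$$

This sequence is independent of the method. The eigenvalues of its summands lie in an interval of ratio $O(mn\kappa)$. Each share is at most a constant times the corresponding share at $x(t_k)$, plus $O(1/m)$.

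Consecutive points $z_k$ are joined by a curve of length $O(1)$. Let $H$ denote summand $i$ along this curve. In both the spectral and Frobenius norms, the norm of $L_{k,i}$ is at most the integral of the norm of $H^{-1/2}\dot HH^{-1/2}$ [1, Chapter 6]. The squared local norms of the $\phi_i$ add up to that of $\phi$. Minkowski's inequality thus gives $\sum_i\|L_{k,i}\|^2=O(1)$, and $\sum_i\|L_{k,i}\|_F^2=O(1)$ in the strong case. By (2), $d_k=O(\rho)$.

*Centering.* Suppose that $G_k$ satisfies (3), and let $x^*=x(t_{k+1})$. Then $0.4\nabla^2\phi(x^*)\preceq G_k\preceq3.6\nabla^2\phi(x^*)$, and $z_k$ is within local distance $0.04$ of $x^*$. The $G_k$-norm ball about $x^*$ through $z_k$ therefore lies within local distance $0.12$. On this ball, $0.2G_k\preceq\nabla^2\phi\preceq3.3G_k$.

Starting from $z_k$, the iteration

$$x\leftarrow x-\tfrac14G_k^{-1}\big(t_{k+1}a+\nabla\phi(x)\big)$$

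contracts the $G_k$-norm error by a factor $0.95$. After $\tilde O(m)$ calls it gives a point $\tilde x$ with $\|\tilde x-x^*\|\le\sigma\delta/(2nN)$.

*The actual run.* The method takes $\tilde x$ plus uniform noise of radius $\sigma$ as its next point. Uniform distributions on two such balls, with centers $\zeta\sigma$ apart, have total variation distance at most $1-(1-\zeta)^n\le n\zeta$. As long as the estimates satisfy (3), each actual point can therefore be coupled to equal the ideal point, except with probability $\delta/(2N)$. A union bound finishes the proof. ∎

For strongly self-concordant barriers, Vladu's method [22] uses $\tilde O(\sqrt{n\nu})$ full gradients, which is $\tilde O(m\sqrt{n\nu})$ calls. Corollary 5.1, which also uses Hessian products, needs $\tilde O(n+(m+\sqrt n)\sqrt\nu)$ calls. In this comparison both bounds hide the logarithm of the accuracy. When $\nu\ge n$, the saving is a factor $\min(m,\sqrt n)$ up to logarithms.

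## 6 Lower bounds

Call a method *reliable* on a class of sequences if, on each of them, it satisfies (3) at all steps with probability at least $0.9$. We use the usual symmetry argument for adaptive products; see, for example, [4]. If an orthogonal change of the hidden matrix preserves its distribution and all answers received so far, it also preserves its conditional distribution.

**Proposition 6.1 (All three terms are needed).** *Let $5+\log(1+3m)\le d\le n$. Consider the sequences with $\mu=1$, $\kappa=8m$ and every $d_k\le d$. On some such sequence, any reliable method uses $\Omega(n+mN+dN)$ products with probability at least $0.4$. A reliable deterministic method needs $mn$ products at the first step in the worst case.*

**Proof.** *The term $mN$.* Take every $Q_{k,i}=I$, and let $\pi_k$ be the probability of using at most $m/2$ products at step $k$. Now add $3m\,e_1e_1^T$ to a uniformly chosen summand, at that step only. No matrix satisfies (3) for both sums. The method thus fails on the modified sequence with probability at least $(\pi_k-0.1)/2$, so $\pi_k\le0.3$. By Markov's inequality, with probability at least $0.4$, half of the steps use more than $m/2$ products.

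*The terms $dN$ and $n$.* Let $r=\lfloor d/5\rfloor$. Let the $\Pi_k$ be independent, uniformly random orthogonal projections of rank $r$ inside a fixed subspace of dimension $2r$. Put $Q_{k,1}=m(I+7\Pi_k)$, and let the other summands equal $I$. Then $d_k\le2r\log8\le d$.

Suppose that step $k$ uses fewer than $r$ products. Within the fixed subspace, consider the orthogonal complement of its queries and answers. This complement meets both the range and the kernel of $\Pi_k$. Choose unit vectors $x$ and $y$ uniformly from these two intersections.

Given the answers, $(x,y)$ is a uniformly random orthonormal pair in the complement. But (3) requires $x^TG_kx>y^TG_ky$, which has conditional probability at most $1/2$. Each step therefore uses fewer than $r$ products with probability at most $0.2$, and Markov's inequality gives $\Omega(dN)$. Taking a constant sequence with $r=\lfloor n/2\rfloor$ gives $\Omega(n)$. The largest of the three bounds is at least a third of their sum.

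*Deterministic methods.* Answer as if every summand were $I$. If some summand receives fewer than $n$ queries, add $3m\,uu^T$ to it, where $u$ is a unit vector orthogonal to those queries. The output is unchanged and cannot satisfy (3) for both sums. ∎

One might prefer to measure the change of each summand against the whole sum, by

$$\bar d_k=\sum_i\big\|Q_k^{-1/2}(Q_{k,i}-Q_{k-1,i})Q_k^{-1/2}\big\|_* .$$

With this measure, the factor $m$ cannot be removed.

**Proposition 6.2 (Drift relative to the sum).** *Let $m\ge2$, $r\ge1$ and $n=(m+1)r$. There is a random sequence with $m+1$ summands and every $\bar d_k\le8r$ on which any reliable method uses, in expectation, $\Omega(mr)$ products in each cycle of $O(\log m)$ steps.*

**Proof.** For $x,y_1,\dots,y_m\in\mathbb R^r$, let the summands be the quadratic forms

$$p\|x\|^2,\qquad\|y_i-U_ix\|^2\quad(i=1,\dots,m),$$

where the $U_i$ are independent Haar orthogonal matrices. Adding a sufficiently small multiple of $I$ makes each form definite without affecting the argument.

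A cycle starts from $p=1$ and doubles $p$ until $p\ge m^2$. It then redraws all the $U_i$, and halves $p$ back to 1. Each change of $p$ has $\bar d_k\le r$.

When $p\ge m^2$, the sum is at least

$$(p-m)\|x\|^2+\tfrac12\sum_j\|y_j\|^2\ge m\|x\|\|y_i\|\qquad\text{for each }i.$$

Redrawing $U_i$ changes its summand by a form of rank at most $2r$, bounded in absolute value by $4\|x\|\|y_i\|$. This contributes at most $8r/m$ to $\bar d_k$.

At the end of the cycle, suppose that summand $i$ has received fewer than $r/2$ queries since the redraw. Each query reveals only $U_ix$ and $U_i^Ty_i$. Choose a unit vector $u$ orthogonal to all of these vectors $x$ and $U_i^Ty_i$. Replacing $U_i$ by $U_i(I-2uu^T)$ then preserves its conditional distribution.

At the point $(u,U_1u,\dots,U_mu)$, this replacement changes the value of the sum from 1 to 5. No estimate satisfies (3) in both cases. Hence each summand receives at least $r/2$ queries with probability at least $0.8$. ∎

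## 7 Conclusion

For a sequence fixed in advance, a sum of $m$ positive definite matrices can be followed from their sampled action with $\tilde O(n+mN+\mathcal D)$ products. In the worst case, no method that maintains a spectral approximation can improve on any of the three terms by more than logarithmic factors. The number of summands multiplies neither the dimension nor the drift, provided that each change is measured relative to its own summand.

The result counts products in exact arithmetic. The method also stores dense matrices and performs dense factorizations, and our analysis loses a factor $\ell^{17}$, so we make no claim about practical speed. Reducing this overhead is the natural next step.

## References

1. R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.
2. C. G. Broyden, A class of methods for solving nonlinear simultaneous equations, *Math. Comp.* 19 (1965).
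3. M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato, Sparse sums of positive semidefinite matrices, arXiv:1107.0088.
4. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
5. I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li and K. Tian, Clustering mixture models in almost-linear time via list-decodable mean estimation, STOC 2022.
6. Y. Dong, S. B. Hopkins and J. Li, Quantum entropy scoring for fast robust mean estimation and improved outlier detection, NeurIPS 2019.
7. J. Dunagan and N. J. A. Harvey, Iteratively constructing preconditioners via the conjugate gradient method, STOC 2007.
8. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, STOC 2024, arXiv:2403.19146.
9. R. M. Gower and J. Gondzio, Action constrained quasi-Newton methods, arXiv:1412.8045.
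10. R. M. Gower, D. Goldfarb and P. Richtárik, Stochastic block BFGS: squeezing more curvature out of data, ICML 2016.
11. A. Griewank and Ph. L. Toint, Partitioned variable metric updates for large structured optimization problems, *Numer. Math.* 39 (1982).
12. M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford, Single pass spectral sparsification in dynamic streams, FOCS 2014.
13. J. Kuczyński and H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM J. Matrix Anal. Appl.* 13 (1992).
14. A. Laddha, Y. T. Lee and S. Vempala, Strong self-concordance and sampling, STOC 2020.
15. Y. T. Lee and A. Sidford, Efficient inverse maintenance and faster algorithms for linear programming, FOCS 2015.
16. Z. Liu, L. Luo and B. K. H. Low, Incremental quasi-Newton methods with faster superlinear convergence rates, arXiv:2402.02359.
17. A. Mokhtari, M. Eisen and A. Ribeiro, IQN: an incremental quasi-Newton method with local superlinear convergence rate, *SIAM J. Optim.* 28 (2018).
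18. J. L. Morales and J. Nocedal, Automatic preconditioning by limited memory quasi-Newton updating, *SIAM J. Optim.* 10 (2000).
19. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
20. F. Roosta-Khorasani and U. Ascher, Improved bounds on sample size for implicit matrix trace estimators, *Found. Comput. Math.* 15 (2015).
21. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
22. A. Vladu, Interior point methods with a gradient oracle, arXiv:2304.04550.
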